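# Score-Driven VaR and CoVaR Models: Estimation at Rate $n$ under Correct Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-driven models for the Value-at-Risk (VaR) and the CoVaR revise a forecast according to whether the previous one was exceeded. Their paths are discontinuous in the parameters, so the usual $\sqrt n$ theory does not cover them. We study the two-step M-estimator of Dimitriadis and Hoga in CoCAViaR models with such hit terms. If the model is correctly specified with non-zero hit coefficients, *every* parameter is estimated at rate $n$, and this rate cannot be improved. The result needs second moments and bounds on the conditional distribution, but neither stationarity nor mixing. For sufficiently regular stationary Markov data, with positive hit and autoregressive coefficients, we derive the limit law. It is the solution of a Gaussian linear program over a cell of a Poisson hyperplane tessellation, and the first estimation step has no effect on the second. We also obtain rate $n$ for the VaR parameters of a correctly specified one-factor GAS model of Patton, Ziegel and Chen with a suitably capped forcing variable.

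**Keywords:** CoVaR, Expected Shortfall, M-Estimation, Score-Driven Models, Superconsistency

**JEL classification:** C13, C14, C22, C58

## 1 Motivation

Tail risk forecasts often come from a recursion for the risk measure itself, fitted by minimizing a scoring function. Engle and Manganelli (2004) introduced this approach for the VaR, and Patton, Ziegel and Chen (2019) extended it to Expected Shortfall (ES). Dimitriadis and Hoga (2022) treat the systemic risk measure CoVaR. They estimate their CoCAViaR models in two steps, using the bivariate scores of Fissler and Hoga (2024). All three papers prove $\sqrt n$ asymptotic normality for forecasts that are differentiable in the parameters. Recent work also relies on smoothness (Cai, Tan and He, 2026) or obtains normal limits (Livieri and Palmari, 2026).

Differentiability excludes a very natural updating rule. A score-driven model moves its forecast against the gradient of the latest score (Creal, Koopman and Lucas, 2013). For the VaR, ES and CoVaR, that gradient contains a *hit*: the indicator that the loss exceeded the model's own forecast. Hits drive the GAS models of Patton et al. (2019) and the quantile models of Catania and Luati (2023). Such recursions also violate the contraction condition under which Dimitriadis and Hoga (2022) allow for incorrect initial values. These authors leave open the case of models that are non-linear in lagged forecasts.

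Our first main contribution is to show that the $\sqrt n$ rate itself fails here. We add hit terms to the CoCAViaR equations. Suppose the model is correctly specified, the hit coefficients are non-zero, and the moment and distributional bounds of Assumption 1 hold. Then all parameters, including intercepts, slopes and autoregressive coefficients, are estimated at rate $n$. The one-step-ahead forecast error is also $O_{\mathbb P}(1/n)$. An analogous rate holds for the VaR parameters of a capped one-factor GAS model, estimated jointly with the ES.

The intuition is as follows. A parameter error of size $r$ changes the hit status of about $nr$ observations. Each change displaces the next forecast by a fixed amount, however small $r$ is. The expected score therefore grows like $r$ instead of $r^2$.

Our second main contribution is the limit distribution, for stationary Markov data satisfying Assumption 2. Observations close to a forecast generate a Poisson process of hyperplanes in the local parameter space. The leading term of the objective selects one cell, and a Gaussian term of smaller order selects a vertex of that cell. In contrast to the smooth case, the two estimation steps are asymptotically independent. Subsampling recovers the limit law without density estimation.

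The main technical obstacle is that one misclassified hit can cause further ones. We show that the recursion nonetheless contracts in conditional mean under a concave distance, whatever the size of the hit coefficients. Concave distances are a familiar coupling device (e.g., Eberle, 2016).

Rate $n$ and compound Poisson limits are well known for threshold parameters (Chan, 1993; Yu and Fan, 2021), but there the remaining coefficients converge at rate $\sqrt n$. Rate $n$ and Poisson limits also occur when the conditional density has a jump (Knight, 2001; Chernozhukov and Hong, 2004), whereas our one-step densities may be smooth. The closest precedent we know of is Gonzalo and Martínez (2006). They report rate $n$ for least squares in a moving average model whose regime depends on an unobserved past shock, so that every parameter enters an indicator. We are not aware of a corresponding rate or limit law for recursive models of risk measures.

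Section 2 introduces the models and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Modeling and Estimation

### 2.1 The CoVaR and Its Scores

Let $Z_t=(X_t,Y_t)'$ be losses adapted to a filtration $(\mathcal F_t)$. We write $\mathbb P_{t}$ and $\mathbb E_{t}$ for probability and expectation given $\mathcal F_t$. Fix $\alpha,\beta\in(0,1)$. The VaR $v_t^0$ is the $\beta$-quantile of $X_t$ given $\mathcal F_{t-1}$. Following Girardi and Ergün (2013), the CoVaR $c_t^0$ is the $\alpha$-quantile of $Y_t$ given $\mathcal F_{t-1}$ and $X_t\ge v_t^0$. Put $s_t^0=(v_t^0,c_t^0)'$.

We index coordinates by $j\in\{v,c\}$, so that $Z_{v,t}=X_t$ and $Z_{c,t}=Y_t$. For a forecast $s=(v,c)'$ and an outcome $z=(x,y)'$, the centered hits are
$$
\psi_v(s,z)=\mathbf 1_{\{x>v\}}-(1-\beta),\qquad \psi_c(s,z)=\mathbf 1_{\{x>v\}}\big[\mathbf 1_{\{y>c\}}-(1-\alpha)\big].
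$$
The scores of Fissler and Hoga (2024) can then be written as $S_j(s,z)=\psi_j(s,z)(z_j-s_j)$. In particular, $\psi_j=-\partial S_j/\partial s_j$ for $z_j\ne s_j$.

If $Z_t$ has a conditional density, the vector of true hits $\psi^0_{j,t}=\psi_j(s_t^0,Z_t)$ is independent of $\mathcal F_{t-1}$. Its law does not depend on $t$, and its two components are centered and uncorrelated.

### 2.2 Dynamic Models with Hit Terms

We consider the recursions
$$
s_{j,t+1}=\gamma_j'w_j(Z_t)+b_js_{j,t}+a_j\psi_j(s_t,Z_t)=\theta_j'U_j(s_t,Z_t),\qquad j\in\{v,c\},\tag{1}
$$
where $\theta_j=(\gamma_j',b_j,a_j)'$ and $U_j(s,z)=(w_j(z)',s_j,\psi_j(s,z))'$. Each $w_j$ is a known vector of linearly independent continuous functions on $\mathbb R^2$, and $w$ stacks both.

The parameter $\theta=(\theta_v',\theta_c')'$ lies in a compact set $\Theta=\Theta_v\times\Theta_c$ on which $|b_j|\le\rho$ for some $\rho\in(0,1)$. The $a_j$ may be large. For $a_v=a_c=0$, suitable choices of $w$ give the symmetric absolute value and asymmetric slope CoCAViaR models with diagonal autoregressive matrix.

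A *path* is a solution of (1) with an $\mathcal F_0$-measurable starting value $s_1$. We write $s_t(\theta)=(v_t(\theta_v),c_t(\theta))'$ for the path started at a fixed, arbitrary $\tilde s\in\mathbb R^2$.

**Example 1.** Let $Z_t=(v_t^0\varepsilon_{v,t},c_t^0\varepsilon_{c,t})'$, where the $\varepsilon_t$ are i.i.d. with VaR and CoVaR equal to one, and let
$$
s^0_{t+1}=\omega+A\,(|X_t|,|Y_t|)'+Bs_t^0+(a_v\psi^0_{v,t},\,a_c\psi^0_{c,t})',\qquad B=\operatorname{diag}(b_v,b_c).
$$
This is an absolute value GARCH process with constant conditional correlation, in which volatility reacts additionally to hits. It has the form (1) with $w_j(z)=(1,|x|,|y|)'$.

### 2.3 Parameter Estimation

Define $L_{j,n}(\theta)=\sum_{t=1}^nS_j(s_t(\theta),Z_t)$, and note that $L_{v,n}$ depends on $\theta_v$ only. These functions are discontinuous and need not attain their infima. We therefore let the two-step estimator $\hat\theta_n=(\hat\theta_{v,n}',\hat\theta_{c,n}')'$ be any $\Theta$-valued measurable function of $Z_1,\dots,Z_n$ with
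$$
L_{v,n}(\hat\theta_{v,n})\le\inf_{\theta_v\in\Theta_v}L_{v,n}(\theta_v)+\frac1n,\qquad
L_{c,n}(\hat\theta_n)\le\inf_{\theta_c\in\Theta_c}L_{c,n}(\hat\theta_{v,n},\theta_c)+\frac1n.\tag{2}
$$

## 3 Asymptotic Properties of the Estimators

### 3.1 Rate of Convergence

Below, $|\cdot|$ is the maximum norm on $\mathbb R^2$, $\|\cdot\|$ is the Euclidean norm, and $K$ is a finite constant.

**Assumption 1.** The following hold for all $t\ge1$.

(i) Given $\mathcal F_{t-1}$, $Z_t$ has a density $f_t$ whose marginal densities are bounded by $K$.

(ii) For each $L$ there is $\eta_L>0$ with $\mathbb P_{t-1}\{|X_t-x|>L,\ |Y_t-y|>L\}\ge\eta_L$ for all $x,y\in\mathbb R$.

(iii) The true values $s_t^0$ form a path with some parameter $\theta^0\in\Theta$.

(iv) For each $R$ there is $\underline f_R>0$ such that $f_t(z)\ge\underline f_R$ whenever $|z|\le R$ and $|s_t^0|\le R$.

(v) $\mathbb E\|w(Z_t)\|^2\le K$ and $\mathbb E|s_1^0|^2\le K$.

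Item (ii) prevents the conditional law from concentrating in a horizontal and a vertical strip of fixed width. Item (iii) is correct specification of the dynamics, but it does not require $\tilde s=s_1^0$. The lower bound in (iv) is local, so volatility may be unbounded. No law of large numbers, identification condition or mixing rate is assumed. Appendix E verifies the assumption for Example 1.

We first show that incorrect initial values are forgotten.

**Theorem 1.** *Suppose Assumption 1 (i)–(ii) holds. There are $C<\infty$ and $\lambda\in(0,1)$ such that any two paths $s_t,\bar s_t$ with the same parameter in $\Theta$ satisfy*
$$\mathbb E_0|s_t-\bar s_t|\le C\lambda^t|s_1-\bar s_1|.$$
*Almost surely, their hits differ at only finitely many dates.*

**Proof:** See Appendix A.

The next theorem is our first main result.

**Theorem 2.** *Suppose Assumption 1 holds. If $a_v^0\ne0$, then $n(\hat\theta_{v,n}-\theta_v^0)=O_{\mathbb P}(1)$. If also $a_c^0\neq0$, then*
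$$
n(\hat\theta_n-\theta^0)=O_{\mathbb P}(1)\qquad\text{and}\qquad n\,|s_{n+1}(\hat\theta_n)-s^0_{n+1}|=O_{\mathbb P}(1).
$$

**Proof:** See Appendix B.

In particular, $\sqrt n(\hat\theta_n-\theta^0)$ then tends to zero, so the normal approximation for smooth models is of the wrong order. The rate $n$ is optimal even if the innovation law is known.

**Proposition 1.** *Under $\mathbb P_\theta$, let $Z_t=s_t(\theta)+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. from a fixed non-degenerate normal law with zero VaR and CoVaR. Suppose Assumption 1 (v) holds under $\mathbb P_{\theta^0}$, and put $\bar a=\max_j|a_j^0|$. There is a constant $C$, depending only on $\Theta$, $K$ and the normal law, with the following property. If $\theta\in\Theta$ and*
$$r=\|\theta-\theta^0\|\le C^{-1}\min\{n^{-1/2},\,(n\bar a^2)^{-1}\},$$
*then every estimator $T_n$ satisfies $\mathbb P_{\theta^0}\{\|T_n-\theta^0\|\ge r/2\}+\mathbb P_\theta\{\|T_n-\theta\|\ge r/2\}\ge1/2$.*

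**Proof:** See Appendix B.

The proposition also shows that, in this model, a gain over $\sqrt n$ requires samples of order at least $\bar a^{-4}$.

### 3.2 Limit Distribution

Let $\Phi(s,z)$ denote the update in (1) under $\theta^0$.

**Assumption 2.**

(i) $\theta^0$ is an interior point of $\Theta$, with $a_j^0>0$ and $b_j^0>0$ for both $j$.

(ii) The process $(s_t^0,Z_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, and it generates $(\mathcal F_t)$. Moreover, $\mathbb E\|w(Z_t)\|^{2+\iota}<\infty$ for some $\iota>0$.

(iii) The $s_t^0$ lie in a closed set $\mathcal S$ with $\Phi(\mathcal S\times\mathbb R^2)\subset\mathcal S$, and $f_t=f(\cdot\mid s_t^0)$ for a bounded continuous function $f$ on $\mathbb R^2\times\mathcal S$. For every $s\in\mathcal S$, $f(\cdot\mid s)$ is a density with (VaR, CoVaR) equal to $s$ that obeys the bounds in Assumption 1 (i)–(ii). The marginals $\int f(x,y\mid s)\,dy$ and $\int f(x,y\mid s)\,dx$ are continuous in $x$ and $y$, respectively.

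The limit has three ingredients. The first is the gradient of the forecast when hits are held fixed,
$$
G_{j,t}=\sum_{k\ge0}(b_j^0)^kU^0_{j,t-1-k},\qquad U^0_{j,t}=U_j(s_t^0,Z_t).
$$
Let $N_j$ be centered normal with covariance matrix $V_j=\mathbb E[(\psi^0_{j,t})^2]\,\mathbb E[G_{j,t}G_{j,t}']$.

The second is the cost of one misclassified hit. Take $s\in\mathcal S$ and $\sigma=\pm1$, and generate data from $s_1^0=s$ using $f$ and $\Phi$. Let $\check s_k$ be the path with parameter $\theta^0$ started at $s-\sigma a_j^0e_j$, where $e_j$ is the $j$th unit vector. Denote by $\mathcal K_j^\sigma(s,\cdot)$ the law of
$$
\xi=\sum_{k\ge1}\big[S_j(\check s_k,Z_k)-S_j(s_k^0,Z_k)\big].\tag{3}
$$
Each term is at most $|\check s_k-s_k^0|$ in modulus; for $j=c$, note that the VaR coordinates coincide. Hence the series converges by Theorem 1.

The third is the frequency of observations near a forecast. Define
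$$\partial_v(s)=\{z:z_v=s_v\},\qquad \partial_c(s)=\{z:z_c=s_c,\ z_v>s_v\},$$
and $\Phi_j^\sigma(s,z)=\lim_{h\downarrow0}\Phi(s,z+\sigma he_j)$. Let $\Pi_j$ be a Poisson process of points $(\tau,g,\xi)$ whose intensity $\nu_j$ is given by
$$
\int\varphi\,d\nu_j=\mathbb E\int_{\mathbb R}\int_{\partial_j(s_t^0)}\int\varphi(\tau,G_{j,t},\xi)\,\mathcal K_j^{\sigma}\big(\Phi_j^{\sigma}(s_t^0,z),d\xi\big)\,f(z\mid s_t^0)\,dz\,d\tau.\tag{4}
$$
Here $\sigma=\operatorname{sgn}\tau$, and $dz$ is length measure. Take $\Pi_v,\Pi_c,N_v,N_c$ to be independent.

The set $\mathcal R_M=\{(\tau,g,\xi):|\tau|\le M\|g\|+1\}$ has finite intensity, so only finitely many hyperplanes $\{u:u'g=\tau\}$ meet any ball. They divide the local parameter space into open convex *cells*. The function
$$
\mathbb Q_j(u)=\sum_{(\tau,g,\xi)\in\Pi_j}\xi\,\mathbf 1_{\{u'g/\tau>1\}}
$$
is constant on each cell.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Almost surely, exactly one cell minimizes $\mathbb Q_j$, and its closure is a bounded polytope on which $u\mapsto u'N_j$ has a unique maximizer $u_j^*$. Moreover,*
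$$
\big(n(\hat\theta_{v,n}-\theta_v^0),\ n(\hat\theta_{c,n}-\theta_c^0)\big)\overset{d}{\longrightarrow}u^*=(u_v^*,u_c^*).
$$
*The two components of $u^*$ are independent. The second-step limit is unchanged if $\hat\theta_{v,n}$ is replaced by $\theta_v^0$.*

**Proof:** See Appendix C.

The limit depends on the unknown density $f$, but it can be estimated by subsampling (Politis and Romano, 1994).

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Apply the estimator to each of $\lfloor n/l\rfloor$ consecutive blocks of length $l$, obtaining $\hat\theta^{(i)}$. If $l\to\infty$ and $l/n\to0$, the empirical distribution of the $l(\hat\theta^{(i)}-\hat\theta_n)$ converges weakly in probability to the law of $u^*$.*

**Proof:** See Appendix C.

### 3.3 The One-Factor GAS Model for VaR and ES

The mechanism is not confined to (1) or to the tick loss. Model the VaR and ES of $X_t$ as $e^{\kappa_t}$ and $\mu e^{\kappa_t}$, where
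$$
\kappa_{t+1}=\omega+b\kappa_t+a\,g(X_te^{-\kappa_t}),\qquad g(y)=\min(y,\bar y)\mathbf 1_{\{y>1\}}.\tag{5}
$$
For $\bar y=\infty$, this is the one-factor GAS model of Patton et al. (2019), written for losses and reparametrized. We use a known finite cap $\bar y\ge1$. The two recursions agree as long as no loss exceeds $\bar y$ times its VaR forecast.

Put $\vartheta=(\omega,b,a)'$, and let $\kappa_t(\vartheta)$ start at a fixed value. Let $(\hat\vartheta_n,\hat\mu_n)$ minimize $\sum_{t\le n}S(\kappa_t(\vartheta),\mu,X_t)$ up to an error $1/n$, where
$$
S(\kappa,\mu,x)=\frac1\mu\Big[1+\frac{(xe^{-\kappa}-1)^+}{1-\beta}\Big]+\log\mu+\kappa
$$
is, up to a constant, the FZ0 score used by those authors.

**Assumption 3.**

(i) $\vartheta$ ranges over a compact set on which $0\le b\le\rho$ and $0\le a\bar y\le b+\rho$, and $\mu$ over a compact subinterval of $(1,\infty)$.

(ii) The true conditional VaR and ES follow the model with admissible parameters $(\vartheta^0,\mu^0)$, where $a^0>0$, and with a bounded starting value $\kappa_1^0$. Let $[\kappa_-,\kappa_+]$ be a compact interval containing all $\kappa_t^0$ and $\kappa_t(\vartheta)$.

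(iii) The conditional density of $X_t$ is at most $K$, and at least $1/K$ on $[-1,e^{\kappa_+}]$. Also, $\mathbb E_{t-1}(X_t^+)^2\le K$.

Item (i) makes (5) contract between its jumps. For instance, $b=\rho=0.99$ and $a=0.1$ permit $\bar y=19$.

**Theorem 4.** *Suppose Assumption 3 holds. Then $n(\hat\vartheta_n-\vartheta^0)=O_{\mathbb P}(1)$ and $\sqrt n(\hat\mu_n-\mu^0)=O_{\mathbb P}(1)$.*

**Proof:** See Appendix D.

This does not contradict the normality theorem of Patton et al. (2019), whose differentiability assumption (5) violates.

## 4 Conclusion

In correctly specified CoCAViaR models satisfying Assumption 1, non-zero hit terms raise the rate of the two-step M-estimator to $n$. Under Assumption 2, its limit is governed by the few observations that fall very close to a forecast.

These conclusions require that the true risk measure jumps after a hit, and they concern global near-minimizers of the objective. We make no claim about estimation in misspecified models. We also leave open the uncapped GAS model with unbounded losses, and an upper bound matching Proposition 1 as the hit coefficients shrink.

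# Appendix

## Notation

Constants $C$ may change from line to line. They do not depend on $n$, $t$ or the parameter under consideration, while $C_R$ may depend on $R$. Sums over $t$ run from $1$ to $n$ unless stated otherwise. Fix $J\ge1$ with $|a_j|\le J$ on $\Theta$, and put $B_t(R)=\{|s_t^0|\le R\}$.

Paths $s_t$ and $\bar s_t$ with parameters $\theta$ and $\bar\theta$ satisfy
$$
s_{j,t+1}-\bar s_{j,t+1}=b_j(s_{j,t}-\bar s_{j,t})+(\theta_j-\bar\theta_j)'U_j(\bar s_t,Z_t)+a_j\big[\psi_j(s_t,Z_t)-\psi_j(\bar s_t,Z_t)\big].\tag{6}
$$
The last bracket is at most one in modulus.

## A Proof of Theorem 1

**Lemma 1.** *Let $\delta\in[0,K]$, and let $\Xi_t\ge0$ be $\mathcal F_t$-measurable with $\mathbb E\Xi_t^2\le K$. Let $D_1\ge0$ be $\mathcal F_0$-measurable and*
$$D_{t+1}=\rho D_t+J\mathbf 1_{A_t}+\delta\Xi_t,\qquad A_t\in\mathcal F_t.$$
*Suppose $p_t=\mathbb P_{t-1}(A_t)\le KD_t$. Suppose also that $p_t\le1-\eta$ on $\{D_t\le L\}$, where $\eta>0$ and $L=2J/(1-\rho)$. Put $d=\mathbb E[D_1+D_1^2]$. There are $C$ and $\lambda\in(0,1)$, depending only on $(\rho,J,K,\eta)$, such that:*

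*(a) if $\delta=0$, then $\mathbb E_0D_t\le C\lambda^tD_1$;*

*(b) $\mathbb E[D_t+D_t^2]+\mathbb P(A_t)\le C(d\lambda^t+\delta)$;*

*(c) $\sum_tD_t\le C\delta\sum_t\Xi_t+\Gamma$, where $\mathbb E\Gamma^2\le C(d+n\delta)$.*

**Proof:** Choose $k$ so large that $\rho_1=\rho+K/(\eta k)<1$, and put $V(x)=1-e^{-kx}$. On $\{D_t\le L\}$ we have $1-p_t\ge e^{-p_t/(1-p_t)}\ge e^{-KD_t/\eta}$. Since $V\le1$, it follows on this set that
$$
\mathbb E_{t-1}V(\rho D_t+J\mathbf 1_{A_t})\le1-(1-p_t)e^{-k\rho D_t}\le V(\rho_1D_t)\le V(D_t)-k_1D_t,
$$
where $k_1=(1-\rho_1)ke^{-kL}$.

Let $W(x)=V(x)+k_2x$ with $k_2=k_1/(JK)$. Then
$$
\mathbb E_{t-1}W(\rho D_t+J\mathbf 1_{A_t})\le W(D_t)-k_2(1-\rho)D_t/2.\tag{A.1}
$$
On $\{D_t\le L\}$ this follows from the previous display and $k_2Jp_t\le k_1D_t$. On $\{D_t>L\}$ it follows from $\rho D_t+J\le(1+\rho)D_t/2$.

The function $W$ is Lipschitz and $k_2x\le W(x)\le(k+k_2)x$. Hence (A.1) gives, for some $\lambda\in(\rho,1)$,
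$$
W(D_{t+1})\le\lambda W(D_t)+C\delta\Xi_t+m_t,\qquad m_t=\big[W(\rho D_t+J)-W(\rho D_t)\big](\mathbf 1_{A_t}-p_t).\tag{A.2}
$$
The $m_t$ are martingale differences with $\mathbb E_{t-1}m_t^2\le CD_t$.

Iterating (A.2) in expectation proves (a) and the bounds on $\mathbb ED_t$ and $\mathbb P(A_t)$. By convexity, $D_{t+1}^2\le\rho D_t^2+C(\mathbf 1_{A_t}+\delta^2\Xi_t^2)$, which yields the rest of (b). Summing (A.2) gives (c) with $\Gamma=C(D_1+|\sum_tm_t|)$. ∎

Given a path $\bar s_t$, we apply the lemma with
$$
A_t=\Big\{\min_j|Z_{j,t}-\bar s_{j,t}|\le D_t\Big\}.\tag{A.3}
$$
After enlarging $K$, the conditions on $p_t$ hold by Assumption 1 (i)–(ii). Outside $A_t$, every forecast within distance $D_t$ of $\bar s_t$ has the same hits as $\bar s_t$.

**Proof of Theorem 1:** Take $\delta=0$, $\Xi_t=0$ and $D_1=|s_1-\bar s_1|$. By (6) and induction, $|s_t-\bar s_t|\le D_t$. Lemma 1 (a) gives the bound. Since $\sum_{t\ge1}\mathbb P_0(A_t)<\infty$, only finitely many $A_t$ occur. ∎

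## B Proofs of Theorem 2 and Proposition 1

Every path started at $\tilde s$ or $s_1^0$ is bounded by the solution of
$$x_{t+1}=\rho x_t+C(1+\|w(Z_t)\|),\qquad x_1=|\tilde s|+|s_1^0|.$$
Put $\Xi_t=1+\|w(Z_t)\|+x_t$. Then $\Xi_t$ bounds $|s_t^0|$ and the regressors of all these paths, and $\sup_t\mathbb E\Xi_t^2<\infty$.

Let $\bar s_t$ be one such path, with parameter $\bar\theta$. We call the process $D_t$ of Lemma 1, with this $\Xi_t$ and the events (A.3), the *$\delta$-envelope* of $\bar s_t$. By (6) and induction,
$$
|s_t-\bar s_t|\le D_t\quad\text{for all paths with }\max_j\|\theta_j-\bar\theta_j\|\le\delta\text{ and }|s_1-\bar s_1|\le D_1.\tag{B.1}
$$
The hits of all these paths agree outside the events $A_t$.

The next lemma is a peeling argument (cf. van der Vaart and Wellner, 1996, Section 3.2). Drift and envelope are both linear in the parameter distance, so no chaining is needed.

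**Lemma 2.** *Let $\mathcal L_n$ be a random function on a bounded subset of $\mathbb R^p$. Fix a point $\vartheta^0$ and write $r=\|\vartheta-\vartheta^0\|$. Suppose that for each $\vartheta$ there are $\mathcal F_t$-measurable $\ell_t$ such that:*

*(a) $\mathbb E\ell_t^2\le Cr$;*

*(b) for every $R$, $\mathbb E_{t-1}[\ell_t+\dots+\ell_{t+3}]\ge r/C_R$ on $B_t(R)$;*

*(c) for every $\epsilon\in(0,1)$, once $nr$ exceeds a constant depending on $\epsilon$,*
$$
\inf_{\|\bar\vartheta-\vartheta\|\le\epsilon r}\mathcal L_n(\bar\vartheta)\ge\sum_t\ell_t-C\epsilon r\sum_t\Xi_t-\Gamma,\qquad\mathbb E\Gamma^2\le Cnr,
$$
*with $C$ independent of $\epsilon$.*

*Then for each $\pi>0$ there is $M$ such that, for every $n$ and with probability at least $1-\pi$, $\mathcal L_n(\vartheta)\ge nr/M$ for all $\vartheta$ with $nr\ge M$.*

**Proof:** Choose $R$ such that $\mathcal E=\{\sum_t\Xi_t\le Rn/2\}$ has probability at least $1-\pi/2$ for all $n$. On $\mathcal E$, at least $n/2$ of the events $B_t(R)$ occur.

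Put $y_t=\ell_t+\dots+\ell_{t+3}$. The variables $y_t-\mathbb E_{t-1}y_t$ are uncorrelated at lags above three, and $\sum_ty_t-4\sum_t\ell_t$ consists of at most twelve terms $\pm\ell_t$. By (a) and (b), on $\mathcal E$,
$$\sum_t\ell_t\ge \frac{nr}{8C_R}-\Gamma_1,\qquad\mathbb E\Gamma_1^2\le Cnr.$$

Fix $\epsilon$ so small that $C\epsilon R/2\le1/(16C_R)$ in (c). By Markov's inequality, the probability that $\mathcal E$ occurs and the infimum in (c) is below $nr/(32C_R)$ is $O(1/(nr))$.

Each shell $\{2^kM\le nr<2^{k+1}M\}$, $k\ge0$, is covered by at most $(C/\epsilon)^p$ balls of the form in (c), centered in the shell. The exceptional probabilities sum to $O(1/M)$, which is below $\pi/2$ for large $M$. Within a ball, the distance to $\vartheta^0$ is at most twice that of the center. It remains to take $M\ge64C_R$. ∎

We now show that the expected score grows linearly. Fix $j$, and let $\theta$ differ from $\theta^0$ in the block $\theta_j$ only. Let $\bar s_t$ be its path started at $s_1^0$. For $j=c$, the VaR coordinate of this path is $v_t^0$. Put
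$$
d=\theta_j-\theta_j^0,\qquad r=\|d\|,\qquad\Delta_t=\bar s_{j,t}-s^0_{j,t},\qquad\ell_t=S_j(\bar s_t,Z_t)-S_j(s_t^0,Z_t).
$$

**Lemma 3.** *If Assumption 1 holds and $a_j^0\ne0$, these $\ell_t$ satisfy conditions (a) and (b) of Lemma 2.*

**Proof:** We have $|\ell_t|\le|\Delta_t|$. So (a) follows from Lemma 1 (b), applied to the $r$-envelope of $s_t^0$ with $D_1=0$. For (b), put $h_t=\min(|\Delta_t|,1)$.

*Step 1: forecast errors are costly.* Let $\pi_t(x)$ be the conditional probability that $Z_{j,t}$ lies between $s^0_{j,t}$ and $s^0_{j,t}+x$ and, if $j=c$, that also $X_t>v_t^0$. Integrating $\partial S_j/\partial s_j=-\psi_j$ and using $\mathbb E_{t-1}\psi^0_{j,t}=0$ gives
$$\mathbb E_{t-1}\ell_t=\int_0^{|\Delta_t|}\pi_t(x\operatorname{sgn}\Delta_t)\,dx.$$
By Assumption 1 (iv),
$$
\mathbb E_{t-1}\ell_t\ge h_t^2\,\mathbf 1_{B_t(R)}/C_R.\tag{B.2}
$$

*Step 2: hits amplify small errors.* We claim that there is $r_R>0$ with
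$$
\mathbb E_{t-1}[\ell_t+\ell_{t+1}]\ge h_t\,\mathbf 1_{B_t(R)}/C_R\qquad\text{for }r\le r_R.\tag{B.3}
$$
If $|\Delta_t|\ge\min(1,|a_j^0|/4)$, this follows from (B.2).

Otherwise, consider the event that $|Z_t|\le R+1$ and $|\psi_j(\bar s_t,Z_t)-\psi^0_{j,t}|=1$. On $B_t(R)$, its conditional probability is at least $\underline f_{R+1}|\Delta_t|$. When it occurs, $|s^0_{t+1}|\le C_R$, and (6) gives
$$|\Delta_{t+1}|\ge|a_j^0|-r-|a_j^0|/4-C_Rr\ge|a_j^0|/2$$
for small $r$. Applying (B.2) at date $t+1$ proves (B.3).

*Step 3: parameter errors produce forecast errors.* Choose $R_1\ge R+1$ such that the components of $w_j$ are linearly independent on the square $\{|z|\le R_1\}$. Take it so large that $|\Phi(s,z)|<R_1$ for $|s|\le R$ and $|z|\le R+1$. By dominated convergence,
$$
I(s,d)=\iint_{|z|,|\bar z|\le R_1}\big|d'U_j(\Phi(s,z),\bar z)\big|\,dz\,d\bar z
$$
is continuous.

Suppose $I(s,d)=0$ for some $|s|\le R$, and write $d=(d_\gamma',d_b,d_a)'$. For $|z|\le R+1$, the function $\psi_j(\Phi(s,z),\cdot)$ jumps inside the square, while $w_j$ is continuous. Hence $d_a=0$. Since $a_j^0\ne0$, the $j$th coordinate of $\Phi(s,\cdot)$ jumps and so is not a.e. constant. Hence $d_b=0$, and then $d_\gamma=0$.

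By compactness, $I(s,d)\ge\|d\|/C_R$ for $|s|\le R$. With $B=\{|Z_t|\le R_1,|Z_{t+1}|\le R_1\}$, Assumption 1 (iv) yields
$$
\mathbb E_{t-1}\big[|d'U^0_{j,t+1}|\,\mathbf 1_B\big]\ge r/C_R\qquad\text{on }B_t(R).\tag{B.4}
$$

On $B_t(R)\cap B$, the quantities $|s^0_{t+1}|$, $|s^0_{t+2}|$ and $\|U^0_{j,t+1}\|$ are at most some $R_2$. There, (6) implies
$$
|d'U^0_{j,t+1}|\le C_R\big[h_{t+1}+h_{t+2}+\mathbf 1\{\psi_j(\bar s_{t+1},Z_{t+1})\ne\psi^0_{j,t+1}\}\big].
$$
Given $\mathcal F_t$, the last event has probability at most $Ch_{t+1}$. Therefore
$$
\mathbb E_{t-1}\big[h_{t+1}\mathbf 1_{B_{t+1}(R_2)}+h_{t+2}\mathbf 1_{B_{t+2}(R_2)}\big]\ge r/C_R\qquad\text{on }B_t(R).\tag{B.5}
$$

For $r\le r_{R_2}$, condition (b) follows from (B.5), (B.3) and the non-negativity in (B.2). For $r>r_{R_2}$, (B.5), (B.2) and Jensen's inequality give the lower bound $r^2/C_R\ge r\,r_{R_2}/C_R$. ∎

**Proof of Theorem 2:** All envelopes in this proof start at $D_1=|\tilde s-s_1^0|$.

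*VaR step.* Put $\mathcal L_n(\theta_v)=L_{v,n}(\theta_v)-\sum_tS_v(s_t^0,Z_t)$. By (B.1), on the ball in Lemma 2 (c) we have $\mathcal L_n\ge\sum_t\ell_t-\sum_tD_t$, where $D_t$ is the $\epsilon r$-envelope of $\bar s_t$. So Lemma 1 (c) verifies condition (c), and Lemma 2 applies. By (2) and Theorem 1,
$$\mathcal L_n(\hat\theta_{v,n})\le\mathcal L_n(\theta_v^0)+1/n=O_{\mathbb P}(1).$$
Hence $n(\hat\theta_{v,n}-\theta_v^0)=O_{\mathbb P}(1)$.

*CoVaR step.* It suffices to work on the event $\{n\|\hat\theta_{v,n}-\theta_v^0\|\le M_0\}$ for a fixed $M_0$. Let $\varrho(x)=x[\mathbf 1_{\{x>0\}}-(1-\alpha)]$ and $q_t(\theta)=\varrho(Y_t-c_t(\theta))-\varrho(Y_t-c_t^0)$. Define
$$
\mathcal L_n(\theta_c)=\inf_{n\|\theta_v-\theta_v^0\|\le M_0}\ \sum_t\mathbf 1_{\{X_t>v_t^0\}}\,q_t(\theta).
$$
Condition (c) holds as before once $\epsilon r\ge M_0/n$, so Lemma 2 applies.

Next consider the $(M_0/n)$-envelope of $s_t^0$. By Lemma 1 (b), $\sum_t(D_t+\mathbf 1_{A_t})=O_{\mathbb P}(1)$. By (2),
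$$
\sum_t\mathbf 1_{\{X_t>v_t(\hat\theta_{v,n})\}}\,q_t(\hat\theta_n)\le\sum_t|q_t(\hat\theta_{v,n},\theta_c^0)|+\frac1n=O_{\mathbb P}(1).
$$
The indicators on the left differ from $\mathbf 1_{\{X_t>v_t^0\}}$ at only $O_{\mathbb P}(1)$ dates.

With $\hat r=\|\hat\theta_{c,n}-\theta_c^0\|$, (6) gives $\max_t|q_t(\hat\theta_n)|\le D_1+C(1+\hat r\max_t\Xi_t)$. Since $\max_t\Xi_t=O_{\mathbb P}(\sqrt n)$, we obtain
$$\mathcal L_n(\hat\theta_{c,n})\le(1+\sqrt n\,\hat r)\,O_{\mathbb P}(1).$$
Together with Lemma 2, this forces $n\hat r=O_{\mathbb P}(1)$.

*Forecasts.* On $\{n\|\hat\theta_n-\theta^0\|\le M_0\}$, the forecast error is at most $D_{n+1}$ for the last envelope. By Lemma 1 (b), $\mathbb ED_{n+1}=O(1/n)$. ∎

**Proof of Proposition 1:** Assumption 1 (i)–(ii) holds for a normal location family. Work under $\mathbb P_{\theta^0}$ and use the $r$-envelope of $s_t(\theta^0)$ with $D_1=0$, so that $\mathbb P(A_t)\le Cr$. By (6), the gap $x_t=|s_t(\theta)-s_t(\theta^0)|$ satisfies
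$$x_{t+1}\le\rho x_t+r\Xi_t+(\bar a+r)\mathbf 1_{A_t}.$$
Hence $\mathbb Ex_t^2\le C(r^2+\bar a^2r)$.

The Kullback–Leibler divergence between the two laws of the sample is at most $C\sum_t\mathbb Ex_t^2$. This is at most $1/2$ if the constant in the proposition is large enough. By Pinsker's inequality, the total variation distance is then at most $1/2$. The events $\{\|T_n-\theta^0\|<r/2\}$ and $\{\|T_n-\theta\|<r/2\}$ are disjoint, which proves the claim. ∎

## C Proofs of Theorem 3 and Corollary 1

By Assumption 2 (ii) and (1), $U^0_{j,t}$ and $G_{j,t}$ have moments of order $2+\iota$. If $d'G_{j,t}=0$ a.s., then $d'U^0_{j,t}=0$ a.s., so $d=0$ by (B.4). Thus $V_j$ is non-singular.

Fix $M$; constants in this section may depend on it. Put $\tau_{j,t}=n(Z_{j,t}-s^0_{j,t})$. Call $t\le n$ a *candidate of type $j$* if
$$|\tau_{j,t}|\le M\|G_{j,t}\|+1\tag{C.1}$$
and, for $j=c$, also $X_t>v_t^0$. Each date is a candidate with probability $O(1/n)$. Since $f$ is bounded, (C.1) holds for both $j$ with probability $O(n^{-2})$.

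For a candidate $t$ of type $j$, define the *shadow path* $\check s_{t+k}$, $k\ge1$, as follows. Update $s_t^0$ under $\theta^0$ with the indicator $\mathbf 1\{Z_{j,t}>s^0_{j,t}\}$ reversed, and continue with (1) under $\theta^0$. Let $\xi_{j,t}$ be its total excess score, as in (3).

Given $\mathcal F_t$, the law of $\xi_{j,t}$ is $\mathcal K_j^\sigma(s^0_{t+1},\cdot)$ with $\sigma=\operatorname{sgn}\tau_{j,t}$. (For $j=v$, the CoVaR coordinate of the shadow path does not affect $S_v$.) By Theorem 1,
$$\mathbb E_t|\check s_{t+k}-s^0_{t+k}|\le C\lambda^k.\tag{C.2}$$

Let $\Pi^M_{j,n}$ consist of the points $(\tau_{j,t},G_{j,t},\xi_{j,t})$ of all type-$j$ candidates, and put $N_{j,n}=n^{-1/2}\sum_tG_{j,t}\psi^0_{j,t}$.

**Lemma 4.** *Jointly in $j$, $(\Pi^M_{j,n},N_{j,n})$ converges in distribution to $(\Pi_j|_{\mathcal R_M},N_j)$, where finite point measures carry the weak topology. The same is true conditionally on any events $F_n\in\mathcal F_0$ with $\inf_n\mathbb P(F_n)>0$.*

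**Proof:** We use conditional expectations in place of mixing, in the spirit of Durrett and Resnick (1978). Take vectors $x_j$ and bounded Lipschitz functions $\varphi_j$, and put $\zeta_t=\sum_jx_j'G_{j,t}\psi^0_{j,t}$. Finite random measures converge in distribution if their integrals of all such functions do (Kallenberg, 2017, Chapter 4). So it suffices to show that
$$
\mathbb E\Big[\mathbf 1_{F_n}\exp\Big(\mathrm i\,n^{-1/2}\sum_t\zeta_t+\mathrm i\sum_j\int\varphi_j\,d\Pi^M_{j,n}\Big)\Big]-\mathbb P(F_n)e^{\Psi}\to0,\tag{C.3}
$$
where
$$\Psi=-\frac12\sum_jx_j'V_jx_j+\sum_j\int_{\mathcal R_M}(e^{\mathrm i\varphi_j}-1)\,d\nu_j.$$

*Truncation.* Cut the series (3) after $T$ terms, and let $\Psi_T$ be the corresponding exponent. Divide time into blocks of fixed length $l>T$. Discard the incomplete final block and the candidates in the last $T$ dates of each block. By (C.2), these changes affect (C.3) by $O(\lambda^T+T/l)+o(1)$.

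The law of the truncated series is weakly continuous in the starting state $s$. Indeed, for almost every $(z_1,\dots,z_T)$, no coordinate of an observation equals the corresponding forecast of either path. At such points, the truncated series and the joint density $\prod_kf(z_k\mid s_k^0)$ are continuous at $s$. Scheffé's lemma gives the claim.

*One date.* Let $P_{j,t}$ equal $\exp\{\mathrm i\varphi_j(\tau_{j,t},G_{j,t},\xi_{j,t})\}-1$, with truncated $\xi_{j,t}$, if $t$ is a type-$j$ candidate. Otherwise let it be zero.

In $n\mathbb E_{t-1}P_{j,t}$, substitute $z_j=s^0_{j,t}+\tau/n$. Since $f$ and its marginals are continuous, Scheffé's lemma shows that the sections of $f$ at $z_j$ converge in $L^1$ to the section at $s^0_{j,t}$. Combined with the weak continuity above, this shows that $n\mathbb E_{t-1}P_{j,t}$ converges a.s. to a stationary variable $\chi_{j,t}$.

The limit $\chi_{j,t}$ is the expression under the expectation in (4), for the function $(e^{\mathrm i\varphi_j}-1)\mathbf 1_{\mathcal R_M}$ and the truncated series. The convergence also holds in $L^1$, because $C(1+\|G_{j,t}\|)$ dominates.

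*One block.* The first block contributes an $\mathcal F_l$-measurable sum $\Omega=\Omega_1+\Omega_2$ to the exponent. Here $\Omega_1=n^{-1/2}\sum_{t\le l}\zeta_t$, and $\Omega_2$ comes from the candidates. Since $\mathbb P(\Omega_2\ne0)=O(1/n)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big|(e^{\mathrm i\Omega_1}-1)(e^{\mathrm i\Omega_2}-1)\big|\le2\big(\mathbb E[\Omega_1^2\mathbf 1_{\{\Omega_2\ne0\}}]\,\mathbb P(\Omega_2\ne0)\big)^{1/2}=o(1/n).$$

Two given dates are both candidates with probability $O(n^{-4/3})$. To see this, condition on the past of the later date and distinguish whether its gradients exceed $n^{2/3}$. Hence $e^{\mathrm i\Omega_2}-1=\sum_j\sum_{t\le l-T}P_{j,t}$ up to $o(1/n)$ in $L^1$.

The $\zeta_t$ are square-integrable martingale differences. Expanding $e^{\mathrm i\Omega_1}$ to second order, we obtain
$$
n\,(\mathbb E_0e^{\mathrm i\Omega}-1)\to\mathbb E_0\Big[-\frac12\sum_{t\le l}\zeta_t^2+\sum_j\sum_{t\le l-T}\chi_{j,t}\Big]\qquad\text{in }L^1.
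$$
By the ergodic theorem, the limit is within $l\epsilon_l$ of $l\Psi_T$ in $L^1$, where $\epsilon_l\to0$ as $l\to\infty$.

*All blocks.* Remove the blocks one at a time, starting with the last and conditioning on its past. By stationarity, replacing a block's factor by $1+l\Psi_T/n$ causes an error of at most $(l\epsilon_l+o(1))/n$. The accumulated error is at most $e^{|\Psi_T|}\epsilon_l+o(1)$. Letting $n$, $l$ and $T$ tend to infinity, in this order, proves (C.3). ∎

For $u=(u_v,u_c)$ with $\|u_j\|\le M$, write $s_t(u)$ and $L_{j,n}(u)$ for the quantities at $\theta^0+u/n$. Say that $u$ *flips* a type-$j$ candidate $t$ if
$$\mathbf 1\{Z_{j,t}>s_{j,t}(u)\}\ne\mathbf 1\{Z_{j,t}>s^0_{j,t}\}.$$
Let $\mathcal I_j(u)$ be the set of these candidates.

**Lemma 5.** *There are constants $\epsilon_n\to0$ such that, with probability tending to one, the following statements hold for all such $u$ and both $j$.*

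*(a) For a type-$j$ candidate $t$, the number $\operatorname{sgn}(\tau_{j,t})(u_j'G_{j,t}-\tau_{j,t})$ is at least $-\epsilon_n$ if $t\in\mathcal I_j(u)$, and at most $\epsilon_n$ otherwise.*

*(b) If $\bar u$ differs from $u$ in block $j$ only and $\|\bar u_j\|\le M$, then, up to an error of at most $\epsilon_nn^{-1/2}$,*
$$
L_{j,n}(u)-L_{j,n}(\bar u)=\sum_{t\in\mathcal I_j(u)}\xi_{j,t}-\sum_{t\in\mathcal I_j(\bar u)}\xi_{j,t}-n^{-1/2}(u_j-\bar u_j)'N_{j,n}.
$$

**Proof:** Put $m=2\lceil\log^2n\rceil$ and $\delta_n=n^{-1/2-\epsilon}$ for a small $\epsilon>0$. Let the shadow path of date $0$ be $s_k(\theta^0)$, $k\ge1$. The following events have probability tending to one.

1. $\|U^0_{j,t}\|+\|G_{j,t}\|\le n\delta_n$ for both $j$ and all $t\le n$.
2. There are at most $m$ candidates, and none is later than $n-m$. At no date does (C.1) hold for both $j$.
3. If $t$ is a candidate or zero and $1\le k\le m$, each coordinate of $Z_{t+k}$ is further than $n^{-1/2}$ from that of $s^0_{t+k}$ and that of $\check s_{t+k}$.
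4. If $t$ is a candidate or zero, then $\sum_{k\ge m/2}|\check s_{t+k}-s^0_{t+k}|\le\delta_n$.

The first follows from the moments of order $2+\iota$, and the second from the bounds after (C.1). For a given candidate, the last two fail with conditional probability $O(mn^{-1/2}+\lambda^{m/2}/\delta_n)$, by Assumption 1 (i) and (C.2). The same bound holds unconditionally for date $0$, and the expected number of candidates is bounded.

We work on these events and take $n$ large. The *window* of a candidate $t$ is $\{t,\dots,t+m\}$, and the initial window is $\{1,\dots,m\}$. By events 1 and 3, the windows are disjoint.

*Description of the paths.* Put $R_{j,t}=s_{j,t}(u)-s^0_{j,t}-u_j'G_{j,t}/n$. By (6), at every date where $s_t(u)$ has the true hits,
$$
|R_{j,t+1}|=\big|b_jR_{j,t}+(b_j-b_j^0)u_j'G_{j,t}/n\big|\le\rho|R_{j,t}|+M^2\delta_n/n.\tag{C.4}
$$
We prove two claims by induction over time.

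- At candidates and outside windows, $|R_{j,t}|\le C_1\delta_n/n$ with $C_1=1+M^2/(1-\rho)$. Outside windows, $s_t(u)$ has the true hits.
- At the dates $t+1,\dots,t+m$ of a window, $s(u)$ stays within $C\delta_n$ of a reference path and has the same hits. The reference is the shadow path if $t=0$ or $t$ is flipped, and the true path otherwise.

If the first claim holds at a candidate $t$, then by event 2 at most the indicator of its own type is reversed. So $s_{t+1}(u)$ is within $C\delta_n$ of the reference. For $t=0$ the two coincide.

While their hits agree, (6) and event 1 show that their distance obeys $x_{k+1}\le\rho x_k+C\delta_n$. It therefore stays below $C\delta_n<n^{-1/2}$, and by event 3 the hits continue to agree. This proves the second claim.

By events 3 and 4, $s(u)$ has the true hits in the second half of the window. Since $\rho^{m/2}=o(\delta_n/n)$, (C.4) restores the bound $C_1\delta_n/n$ at date $t+m+1$. At a date that is not a candidate, this bound implies that the hits are the true ones, and (C.4) preserves it. This completes the induction.

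Part (a) now follows, because $n(s_{j,t}(u)-s^0_{j,t})=u_j'G_{j,t}+O(\delta_n)$ at candidates.

*The objective.* Outside windows, the summand of $L_{j,n}(u)-L_{j,n}(\bar u)$ equals
$$-\psi^0_{j,t}(u_j-\bar u_j)'G_{j,t}/n+O(\delta_n/n).$$

Consider a window that does not belong to a type-$j$ candidate flipped by exactly one of $u$ and $\bar u$. There, the two paths have the same $\psi_j$, and their $j$th coordinates are within $C\delta_n$. For $j=v$, this uses that type-$c$ shadow paths have VaR coordinate $v_t^0$. For $j=c$, it uses that $u_v=\bar u_v$, so that both flip the same type-$v$ candidates. Each summand in such a window is $O(\delta_n)$.

Finally, suppose $u$ flips a type-$j$ candidate $t$ and $\bar u$ does not. The summand at $t$ is $O(\delta_n)$, since both forecasts of $Z_{j,t}$ are that close to it. By the second claim and event 4, the window contributes $\xi_{j,t}+O(m\delta_n)$. The reverse case is symmetric.

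The windows contain at most $(m+1)^2$ dates, and each contributes $O(\delta_n)$ to $n^{-1/2}N_{j,n}$. So (b) holds with error $O(m^2\delta_n)=o(n^{-1/2})$. ∎

**Lemma 6.** *The laws $\mathcal K_j^\sigma(s,\cdot)$ have no atoms.*

**Proof:** Write $a=a_j^0$, $b=b_j^0$ and $\Delta_k=\check s_{j,k}-s^0_{j,k}$. If the two paths have the same $\psi_j$ at date $k$, then $\Delta_{k+1}=b\Delta_k$. Otherwise $\Delta_{k+1}=b\Delta_k-a\operatorname{sgn}\Delta_k$. Since $|\Delta_1|=a>0$ and $0<b<1$, induction gives $0<|\Delta_k|\le a$.

By Theorem 1, there is a.s. a date after which the hits agree. If they agree after date $T$, then
$$\xi=\xi^T-\Delta_{T+1}\sum_{k\ge0}b^k\psi^0_{j,T+1+k},$$
where $\xi^T$ is the sum of the first $T$ terms in (3). The last series is independent of $(\xi^T,\Delta_{T+1})$.

By a theorem of Lévy (1931), a convergent series of independent discrete variables is atomless if the product of their largest point masses is zero. This applies here. Since $\Delta_{T+1}\ne0$, summing over $T$ gives $\mathbb P\{\xi=x\}=0$ for every $x$. ∎

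**Proof of Theorem 3:** Given their number, the points of $\Pi_j$ in $\mathcal R_M$ are i.i.d. This has two almost sure consequences. First, by Lemma 6, $\mathbb Q_j$ takes different values on different cells. Second, hyperplanes with a common point have linearly independent normals, because $\tau$ has a density given $g$.

By Theorem 2, $\hat u_n=n(\hat\theta_n-\theta^0)$ is tight. Consider a subsequence along which $\hat u_n$ and the variables of Lemma 4, for all integers $M$, converge jointly. Call the limit of the first component $\hat u$.

Say that a set of type-$j$ candidates is *compatible* with a vector if the two satisfy the inequalities of Lemma 5 (a). By (2) and Lemma 5, the following holds with probability tending to one. If $\|\hat u_n\|\le M$, there is a set $\mathcal I$ compatible with $\hat u_{j,n}$ such that each $\|u\|\le M$ has a compatible set $\mathcal I_u$ with
$$
\sum_{t\in\mathcal I}\xi_{j,t}-\sum_{t\in\mathcal I_u}\xi_{j,t}\le n^{-1/2}\big[(\hat u_{j,n}-u)'N_{j,n}+\epsilon_n+n^{-1/2}\big].\tag{C.5}
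$$

This statement involves only the converging variables. By Skorokhod's representation and passage to a further subsequence, we may assume that they converge a.s. and that the statement holds eventually for each $M$.

Fix an outcome and $M>\|\hat u\|$. Label the finitely many points of $\Pi^M_{j,n}$ so that they converge, and pass to a subsequence along which $\mathcal I$ is constant. In the limit, $\hat u_j'g/\tau\ge1$ for the points in $\mathcal I$, and $\hat u_j'g/\tau\le1$ for the others.

By linear independence, an arbitrarily small perturbation of $\hat u_j$ makes all these inequalities strict. Thus $\hat u_j$ lies in the closure of a cell $\mathcal C$ on which $\mathbb Q_j=\sum_{\mathcal I}\xi$.

Let $u$ lie in any cell, with $\|u\|\le M$. Eventually $\mathcal I_u$ consists of exactly the points whose limits satisfy $u'g/\tau>1$. So (C.5) gives $\mathbb Q_j(\mathcal C)\le\mathbb Q_j(u)$. If $u\in\mathcal C$, the left side of (C.5) is eventually zero, and we obtain $\hat u_j'N_j\ge u'N_j$.

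Only finitely many cells touch $\hat u_j$, so one of them serves for arbitrarily large $M$. That cell is the unique minimizer of $\mathbb Q_j$, and $\hat u_j$ maximizes $u'N_j$ over its closure.

The minimizing cell is determined by $\Pi_j$, which is independent of the non-degenerate normal vector $N_j$. If the cell were unbounded, it would contain a ray, and with conditional probability at least $1/2$ there would be no maximizer. So its closure is a bounded polytope. Almost surely $N_j$ is orthogonal to none of its edges, so the maximizer is unique.

Hence $\hat u_j=u_j^*$ for every subsequential limit, which proves the convergence. Independence holds because $u_j^*$ is a function of $(\Pi_j,N_j)$. For $j=c$, this proof and that of Theorem 2 use only tightness of $\hat u_{v,n}$. They therefore also apply with $\hat u_{v,n}=0$. ∎

**Proof of Corollary 1:** Let $h$ be bounded and Lipschitz, and put $y_i=h(l(\hat\theta^{(i)}-\theta^0))-\mathbb Eh(u^*)$. By Lemma 4, the preceding proof also works conditionally on $\mathcal F_0$-events whose probabilities are bounded away from zero. Thus $\mathbb E[y_1\mathbf 1_{F_l}]\to0$ for all sequences $F_l\in\mathcal F_0$.

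Taking $F_l=\{\mathbb E_0y_1>0\}$ and its complement gives $\mathbb E|\mathbb E_0y_1|\to0$. By stationarity, the average of the $\mathbb E_{(i-1)l}\,y_i$ tends to zero in $L^1$. The differences $y_i-\mathbb E_{(i-1)l}\,y_i$ are bounded martingale differences, so their average also tends to zero. Replacing $\theta^0$ by $\hat\theta_n$ changes the average by $O_{\mathbb P}(l/n)$. ∎

## D Proof of Theorem 4

*Envelopes.* Write $g(y)=\tilde g(y)-\mathbf 1_{\{y\le1\}}$ with $\tilde g(y)=\min\{\max(y,1),\bar y\}$. The map $\kappa\mapsto b\kappa+a\tilde g(xe^{-\kappa})$ is continuous, with slopes in $[b-a\bar y,b]\subset[-\rho,\rho]$. Hence the analogue of (B.1) holds around a path $\bar\kappa_t$, with constant $\Xi_t$ and
$$A_t=\{e^{\bar\kappa_t-D_t}\le X_t\le e^{\bar\kappa_t+D_t}\}.$$
Here $D_t$ is bounded, so $\mathbb P_{t-1}(A_t)\le CD_t$. Also $\mathbb P_{t-1}(A_t)\le\mathbb P_{t-1}(X_t>0)\le1-1/K$. Thus Lemma 1 applies.

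On the relevant compact set, $S$ is Lipschitz in $(\kappa,\mu)$ with constant $C(1+x^+)$. Centering $X_t^+$ at its conditional mean and using Lemma 1 (b)–(c) gives
$$
\sum_t(1+X_t^+)D_t\le Cn\delta+\Gamma,\qquad\mathbb E\Gamma^2\le C(1+n\delta).\tag{D.1}
$$

*Consistency of $\hat\mu_n$.* Let $F_t$ be the conditional distribution function of $X_t$, and put $q=\mu^0e^{\kappa_t^0}/(\mu e^\kappa)$. A direct calculation gives
$$
\begin{aligned}
\mathbb E_{t-1}\big[S(\kappa,\mu,X_t)-S(\kappa_t^0,\mu^0,X_t)\big]&=\frac1{(1-\beta)\mu e^\kappa}\int_{e^{\kappa_t^0}}^{e^\kappa}(F_t(x)-\beta)\,dx+q-1-\log q\\
&\ge\big[(\kappa-\kappa_t^0)^2+(\mu-\mu^0)^2\big]/C.
\end{aligned}\tag{D.2}
$$

Cover the parameters with $|\mu-\mu^0|\ge\epsilon$ by finitely many $\delta$-balls centered in that set. At each center, the average excess score is at least $\epsilon^2/C-o_{\mathbb P}(1)$, by (D.2) and Chebyshev's inequality for martingales. By (D.1), it varies by at most $C\delta+o_{\mathbb P}(1)$ within a ball, and it is $o_{\mathbb P}(1)$ at the true parameter.

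Taking $\delta$ small shows that $\hat\mu_n$ is consistent. Choose $\epsilon_n\to0$ with $\mathbb P\{|\hat\mu_n-\mu^0|\le\epsilon_n\}\to1$.

*Rate of $\hat\vartheta_n$.* We apply Lemma 2, with $\kappa_t^0$ in place of $s_t^0$, to
$$
\mathcal L_n(\vartheta)=\inf_{|\mu-\mu^0|\le\epsilon_n}\sum_t\big[S(\kappa_t(\vartheta),\mu,X_t)-S(\kappa_t^0,\mu,X_t)\big].
$$
Let $\bar\kappa_t$ be the path with parameter $\vartheta$ started at $\kappa_1^0$. Put $\Delta_t=\bar\kappa_t-\kappa_t^0$ and $\ell_t=S(\bar\kappa_t,\mu^0,X_t)-S(\kappa_t^0,\mu^0,X_t)$. Condition (a) follows from Lemma 1 (b) and $\mathbb E_{t-1}(X_t^+)^2\le K$.

For condition (b), it suffices to verify (B.2), (B.3) and (B.5). The first is (D.2).

For (B.3), $X_t$ falls between the two VaR forecasts with conditional probability at least $|\Delta_t|/C$. One forcing variable is then zero and the other is at least one. Hence $|\Delta_{t+1}|\ge a^0-|\Delta_t|-Cr$, and Step 2 of Lemma 3 applies.

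For (B.5), put $g_t=g(X_te^{-\kappa_t^0})$ and $U_t=(1,\kappa_t^0,g_t)'$. Conditionally, $g_t=0$ with probability $\beta$, and $g_t\ge1$ otherwise. Thus
$$\mathbb E_{t-1}|x+yg_t|\ge(|x|+|y|)/C$$
for $\mathcal F_{t-1}$-measurable $x$ and $y$. Applying this at dates $t+1$ and $t$, and using $a^0>0$, gives $\mathbb E_{t-1}|(\vartheta-\vartheta^0)'U_{t+1}|\ge r/C$. On the other hand,
$$|(\vartheta-\vartheta^0)'U_{t+1}|\le|\Delta_{t+2}|+\rho|\Delta_{t+1}|+a\,\mathbf 1\{\text{the hits differ at }t+1\}.$$
The last event has conditional probability at most $C|\Delta_{t+1}|$. As $\Delta_t$ is bounded, (B.5) follows.

For condition (c), let $D_t$ be the $\epsilon r$-envelope of $\bar\kappa_t$, and let $D_t^0$ be the $r$-envelope of $\kappa_t^0$. Replacing $\mu^0$ by $\mu$ changes $\ell_t$ by at most $C(1+X_t^+)|\mu-\mu^0||\Delta_t|$. So on the ball in (c),
$$\mathcal L_n\ge\sum_t\ell_t-C\sum_t(1+X_t^+)(D_t+\epsilon_nD_t^0).$$
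Since $r$ is bounded, $\epsilon_n\le\epsilon$ once $nr$ is large. Then (D.1) gives (c).

Finally, compare the objective at $(\hat\vartheta_n,\hat\mu_n)$ and $(\vartheta^0,\hat\mu_n)$. By (D.1) with $\delta=0$, $\mathcal L_n(\hat\vartheta_n)\le O_{\mathbb P}(1)$. Lemma 2 yields $n(\hat\vartheta_n-\vartheta^0)=O_{\mathbb P}(1)$.

*Rate of $\hat\mu_n$.* At $\hat\vartheta_n$, the average score equals $\bar T/\mu+\log\mu$ plus a term free of $\mu$. By (D.1),
$$
\bar T=\frac1n\sum_t\Big[1+\frac{(X_te^{-\kappa_t^0}-1)^+}{1-\beta}\Big]+O_{\mathbb P}(1/n)=\mu^0+O_{\mathbb P}(n^{-1/2}),
$$
because the summands have conditional mean $\mu^0$ and bounded variance. Comparing $\hat\mu_n$ with $\mu^0$ gives $(\hat\mu_n-\bar T)^2\le C[(\mu^0-\bar T)^2+n^{-2}]$ with probability tending to one. The claim follows. ∎

## E Verifying Assumptions 1 and 2 for Example 1

Let $\varepsilon_t$ have moments of order $2+\iota$ and a positive, bounded, continuous density $f_\varepsilon$ with bounded continuous marginals. Let $\theta^0$ be an interior point with $A\ge0$ entrywise and $a_j,b_j>0$. Suppose that
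$$\underline v=\omega_v-a_v(1-\beta)>0,\qquad\underline c=\omega_c-a_c(1-\alpha)>0.$$
Finally, put $M_t=A\operatorname{diag}(|\varepsilon_{v,t}|,|\varepsilon_{c,t}|)+B$, and suppose $\mathbb E\|M_t\|^{2+\iota}<1$ in some operator norm.

The set $\mathcal S=[\underline v,\infty)\times[\underline c,\infty)$ is invariant under $\Phi$. On it, the true hits depend on $\varepsilon_t$ only. Hence $s^0_{t+1}=M_ts_t^0+k(\varepsilon_t)$ for a bounded function $k$.

Backward iteration converges in $L^{2+\iota}$ to a stationary ergodic solution in $\mathcal S$. Its conditional VaR and CoVaR are $s_t^0$ by positive homogeneity. This gives Assumption 1 (iii) and (v), and Assumption 2 (i)–(ii).

The conditional density is $f(z\mid s)=f_\varepsilon(x/v,y/c)/(vc)$. Since $v\ge\underline v$ and $c\ge\underline c$, Assumption 1 (i) and (iv) follow, as do the continuity and boundedness requirements of Assumption 2 (iii).

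For Assumption 1 (ii), the event there contains one of the four quadrants $\{\pm\varepsilon_{v,t}>L/\underline v,\ \pm\varepsilon_{c,t}>L/\underline c\}$, namely the one with signs opposite to those of $x$ and $y$. Each quadrant has positive probability. ∎

## References

Cai, P., Tan, K. M. and He, X. (2026). Estimation and inference for the joint autoregressive quantile-expected shortfall model. arXiv:2610.25730.

Catania, L. and Luati, A. (2023). Semiparametric modeling of multiple quantiles. *Journal of Econometrics*, 237.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Annals of Statistics*, 21.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, 72.

Creal, D., Koopman, S. J. and Lucas, A. (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics*, 28.

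Dimitriadis, T. and Hoga, Y. (2022). Dynamic CoVaR modeling and estimation. arXiv:2206.14275.

Durrett, R. and Resnick, S. I. (1978). Functional limit theorems for dependent variables. *Annals of Probability*, 6.

Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. *Probability Theory and Related Fields*, 166.

Engle, R. F. and Manganelli, S. (2004). CAViaR: Conditional autoregressive value at risk by regression quantiles. *Journal of Business & Economic Statistics*, 22.

Fissler, T. and Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business & Economic Statistics*, 42.

Girardi, G. and Ergün, A. T. (2013). Systemic risk measurement: Multivariate GARCH estimation of CoVaR. *Journal of Banking & Finance*, 37.

Gonzalo, J. and Martínez, O. (2006). Large shocks vs. small shocks. (Or does size matter? May be so.) *Journal of Econometrics*, 135.

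Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.

Knight, K. (2001). Limiting distributions of linear programming estimators. *Extremes*, 4.

Lévy, P. (1931). Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Mathematica*, 3.

Livieri, G. and Palmari, G. (2026). Proper-score observation-driven filters: Tracking efficiency, estimation, and continuous-time limits. arXiv:2608.02828.

Patton, A. J., Ziegel, J. F. and Chen, R. (2019). Dynamic semiparametric models for expected shortfall (and value-at-risk). *Journal of Econometrics*, 211.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics*, 22.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yu, P. and Fan, X. (2021). Threshold regression with a threshold boundary. *Journal of Business & Economic Statistics*, 39.
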